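# Tackling benign nonconvexity without knowing how to smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing can turn a function with many local minima into one that stochastic gradient descent (SGD) minimizes globally. Guarantees of this kind assume that the algorithm samples from a distribution that suits the objective. We ask whether one distribution can do the work of all the others.

We construct a distribution on $\mathbb R^d$ that has every zero-mean distribution on the ball of radius $r$ as a convolution factor. It therefore convexifies whatever any of them convexifies. The least variance of such a distribution is $(4/\pi^2+o(1))r^2d^2$. The Gaussian $\mathcal N(0,s^2r^2I_d)$ has the same property up to a relative error $e^{-(\pi^2/8+o(1))s^2}$, where the exponent is sharp and independent of $d$. For perturbed SGD, not knowing the right distribution costs a factor $d$ in smoothing variance, up to logarithms. No algorithm with polynomially many queries avoids the resulting error floor.

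## 1 Introduction

Many non-convex losses look simple at a coarse scale. Consider the problem
$$\min_{x\in\mathbb R^d}\ \big[f(x)=\mathbb E_{\xi}f(x,\xi)\big],\qquad f=g+h,$$
where $g$ is convex or satisfies the Polyak–Łojasiewicz (PŁ) condition, and $h$ oscillates and may be unbounded. The algorithm sees only stochastic gradients of $f$.

Vardhan and Stich (2022) show that this problem is easy when some distribution $U$ averages $h$ away. SGD with gradients evaluated at $U$-perturbed points then converges to a neighborhood of the minimizers of $g$. Their algorithm needs neither $g$ nor $h$, but it does need $U$. Whether a given $U$ works depends on the hidden part $h$, and a good choice may have to match a particular direction and period. This suggests a question.

> Is there a single smoothing distribution that works whenever *some* distribution of radius $r$ works? How wide must it be?

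The answer is yes, and the width can be determined with sharp constants.

**Contributions.**

- We construct an explicit distribution that reproduces every smoothing of radius $r$ exactly, up to further averaging. The optimal variance is $(4/\pi^2+o(1))r^2d^2$ (Theorem 1).
- We determine how nearly a Gaussian does the same. In every dimension, a single sinusoid attains the worst-case exponent (Theorem 2).
- We show that relative error $\varepsilon$ requires variance $\Theta(r^2d\min\{d,\log(1/\varepsilon)\})$. The Gaussian is asymptotically optimal when $1\ll\log(1/\varepsilon)\ll d$ (Theorem 3).
- We prove convergence of perturbed SGD without knowledge of $U$ (Theorem 4), and a nearly matching lower bound on the error floor of all algorithms (Theorem 5).

## 2 Related Works

**Non-convex smoothing:** Hazan et al. (2016), Kleinberg et al. (2018) and Vardhan and Stich (2022) assume that the objective becomes well behaved under the smoothing that the algorithm applies. Yi et al. (2026) analyze a prescribed diffusion-style smoothing. We assume only that a suitable smoothing exists. The descent argument in Theorem 4 follows Vardhan and Stich, and Ajalloeian and Stich (2020).

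| Smoothing used | Needed to choose it | Error floor |
|---|---|---|
| $U$ itself (Vardhan and Stich) | $U$ | $O(\Delta/\mu)$ |
| Exactly universal (**this paper**) | $r$ | $O((\Delta+L^2r^2d^2)/\mu)$ |
| Gaussian (**this paper**) | $r,\Lambda$ | $O((\Delta+L^2r^2d\Lambda)/\mu)$ |
| Any $N$-query method (**this paper**) | not given $U$ | $\Omega(L^2r^2d/(\mu\log N))$ |

*Table 1: Floors for $L$-smooth, $\mu$-PŁ $g$ and fixed $m<1$ (see Section 5). The factor $\Lambda$ is logarithmic in the noise parameters.*

**Approximately convex functions:** Belloni et al. (2015), Risteski and Li (2016) and Jin et al. (2018) treat perturbations that are uniformly small. Their guarantees degrade polynomially with the size of $h$. Our floors depend on this size logarithmically or not at all. Theorem 5 uses the device of hiding a random direction, as in the last two papers.

**Convolution factors:** The relation $V=U*K$ is the classical order on location experiments (Torgersen, 1991). By Cramér's theorem a Gaussian has only Gaussian factors; see Bobkov et al. (2015) for stability versions. Ruzsa and Székely (1983) show that an integrable signed function with positive integral becomes nonnegative after a suitable convolution.

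The work closest to Theorem 2 is Lou et al. (2024). They use signed kernels to reduce Laplace, Erlang and uniform location models to Gaussian ones, with exponentially small total variation error. Theorem 2 covers all bounded laws in all dimensions, bounds the density ratio pointwise, and has the sharp exponent.

**Band-limited densities:** Bohman (1960) and Ehm et al. (2004) find the least variance of a density with compactly supported Fourier transform. Their result gives the lower bound in Theorem 1. Compact spectrum does not imply universality (Appendix C). To our knowledge, the existence statement and the matching upper bound in Theorem 1 are new.

## 3 Notation

A function $g$ is $L$-smooth if $\nabla g$ is $L$-Lipschitz. It is $\mu$-PŁ if $\|\nabla g\|^2\ge2\mu(g-g^\star)$, where $g^\star=\min g$. For a distribution $V$ we write
$$\widehat V(\omega)=\mathbb E_{v\sim V}e^{-i\langle\omega,v\rangle},\qquad \zeta^2(V)=\mathbb E_{v\sim V}\|v\|^2 .$$
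The set $\mathcal P_r$ consists of the zero-mean distributions supported in the closed ball of radius $r$. The first positive zero of the Bessel function $J_\nu$ is $j_\nu$.

## 4 Perturbed SGD

Given a distribution $V$ and a stepsize $\gamma$, perturbed SGD draws fresh independent samples and updates
$$x_{t+1}=x_t-\gamma\nabla f(x_t-v_t,\xi_t),\qquad v_t\sim V. \tag{1}$$

**Standard approach.** One takes $V=U$, the distribution for which the assumptions hold.

**Our approach.** Suppose that $V=U*K$ for a probability measure $K$. The mean step in (1) is then an average of mean $U$-steps taken at nearby points, so it inherits their good behavior. Neither $U$ nor $K$ is used by the algorithm. The difficulty is to find one $V$ for which the quotient $K$ is nonnegative for every $U$.

## 5 Setting and Assumptions

### 5.1 Smoothing

Let $f_U(x)=\mathbb E_{u\sim U}f(x-u)$. We write $\nabla f_U(x)$ for $\mathbb E_{u,\xi}\nabla f(x-u,\xi)$.

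**Definition.** A zero-mean distribution $V$ of finite variance is *$(r,\varepsilon)$-universal* if for every $U\in\mathcal P_r$ there is a probability measure $K$ such that, as measures,
$$(1-\varepsilon)V\le U*K\le(1+\varepsilon)V. \tag{2}$$
Let $\zeta_d^2(\varepsilon)$ be the infimum of $\zeta^2(V)$ over $(1,\varepsilon)$-universal distributions on $\mathbb R^d$.

For general $r$, the infimum is $r^2\zeta_d^2(\varepsilon)$ by scaling.

### 5.2 Main Assumptions

We impose the two assumptions of Vardhan and Stich for a fixed, **unknown** $U\in\mathcal P_r$.

**Assumption 1 (Noise).** There are $\sigma,M\ge0$ such that for all $x$,
$$\mathbb E_{u,\xi}\|\nabla f(x-u,\xi)-\nabla f_U(x)\|^2\le\sigma^2+M\|\nabla f_U(x)\|^2 .$$

**Assumption 2 (Structure).** There are an $L$-smooth $g$, $\Delta\ge0$ and $0\le m<1$ such that for all $x$,
$$\|\nabla f_U(x)-\nabla g(x)\|^2\le\Delta+m\|\nabla g(x)\|^2 .$$

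Vardhan and Stich also allow $U$ to depend on $x$ and to have unbounded support. Appendix C shows that our question has a negative answer in that generality.

### 5.3 Illustrative Example

Their running example is $f(x)=x^2+Ax\sin(bx)$, which no Gaussian smoothing makes convex. Let $U$ put masses $\frac14,\frac12,\frac14$ on $-\pi/b,\,0,\,\pi/b$. The oscillation then cancels exactly:
$$f_U(x)=x^2+\frac{\pi^2}{2b^2}.$$
This $U$ depends on $b$. An $(r,0)$-universal $V$ gives $f_V=x^2+\text{const}$ for all $A$ and all $b\ge\pi/r$ at once.

## 6 Universality and Convergence Analysis

The proofs are in Appendix B.

### 6.1 Exact Universality

**Theorem 1.** *In every dimension there is a $(1,0)$-universal distribution. Its density can be taken proportional to*
$$\frac{1-\cos(a\|x\|)/\cosh(aH)}{\prod_{s\in S}\big((\|x\|-s)^2+H^2\big)}, \tag{3}$$
*for suitable $a\in(0,\pi/2)$, $H>0$ and a finite symmetric set $S\subset\frac{2\pi}a\mathbb Z$. As $d\to\infty$,*
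$$\zeta_d^2(0)=\Big(\frac4{\pi^2}+o(1)\Big)d^2 .$$
*The lower bound holds even for zero-mean $V$ that are only required to convexify those functions $\frac12\|x\|^2+A\cos\langle\omega,x\rangle$ that some $U\in\mathcal P_1$ convexifies.*

If $V$ is $(r,0)$-universal and $f$ grows at most quadratically, then $f_V=(f_U)_K$ with $K$ of mean zero. So if $f_U$ is convex, $\mu$-strongly convex or $L$-smooth for some $U\in\mathcal P_r$, then $f_V$ has the same property with the same constant. The amplitude of $h$ plays no role. The density (3) is radial, so sampling from it is a one-dimensional problem.

### 6.2 Approximate Universality

**Theorem 2.** *For all $d\ge1$ and $s\ge4$, the Gaussian $\mathcal N(0,s^2I_d)$ is $(1,\varepsilon)$-universal with*
$$\varepsilon=1000\,s^3e^{-\pi^2s^2/8}.$$
*It is not $(1,\varepsilon)$-universal for any $\varepsilon<e^{-\pi^2s^2/8}$.*

For example, suppose that $f$ is $L_f$-smooth and that $f_U$ is $\mu$-strongly convex for some $U\in\mathcal P_r$. By (2), $f_V-f_{U*K}$ is $\varepsilon L_f$-smooth. Hence a Gaussian with variance $(8/\pi^2+o(1))r^2\log(L_f/\mu)$ per coordinate makes $f$ strongly convex, as $L_f/\mu\to\infty$. The function $\frac\mu2\|x\|^2+A\cos(\pi x_1/(2r))$ requires this much.

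**Theorem 3.** *Uniformly in $d\ge1$ and $0<\varepsilon\le\frac12$,*
$$\zeta_d^2(\varepsilon)=\Theta\big(d\min\{d,\log(1/\varepsilon)\}\big).$$
*If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$, then $\zeta_d^2(\varepsilon)=(8/\pi^2+o(1))\,d\log(1/\varepsilon)$, and Gaussians attain this.*

### 6.3 Convergence under PŁ Conditions

Write $\beta=1-\sqrt m$ and $\mathcal G_t=\mathbb Eg(x_t)-g^\star$.

**Theorem 4.** *Let Assumptions 1 and 2 hold for some $U\in\mathcal P_r$, and let $g$ be $\mu$-PŁ. Run (1) with an $(r,\varepsilon)$-universal $V$ of variance $\zeta^2$, where*
$$\varepsilon\le\frac\beta{6\sqrt{M+1}},\qquad\gamma\le\frac\beta{64L(M+1)}.$$
*Then*
$$\mathcal G_T\le\Big(1-\frac{\gamma\beta\mu}4\Big)^T\mathcal G_0+\frac{4\gamma L\sigma^2}{\beta\mu}+\frac{352\,(\Delta+L^2\zeta^2+\varepsilon^2\sigma^2)}{\beta^2\mu}.$$

With a tuned stepsize, the first two terms fall below $\epsilon'$ after
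$$T=\tilde O\Big(\frac L{\beta\mu}\Big(M+1+\frac{\sigma^2}{\beta\mu\epsilon'}\Big)\Big)$$
steps. Since $\beta\asymp1-m$, this is the rate that Vardhan and Stich obtain for known $U$ and $\Delta=0$.

For the last term, put $\Lambda=\log\big(2+\frac{M+1}\beta+\frac\sigma{Lr}\big)$. Take either $\varepsilon=0$ or $\varepsilon=\min\{\beta/(6\sqrt{M+1}),\,Lr/\sigma\}$. Theorems 1 and 2 then give the floor
$$O\Big(\frac{\Delta+L^2r^2d\min\{d,\Lambda\}}{\beta^2\mu}\Big). \tag{4}$$

### 6.4 A Lower Bound for All Algorithms

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $r>0$, $L/\mu\ge C$, $N\ge2$ and $d\ge C\log N$. For every randomized algorithm that makes $N$ exact queries to $(f,\nabla f)$, there are a $C^1$ function $f$ and a two-point $U\in\mathcal P_r$ such that:*

1. *$g=f_U$ is $L$-smooth and $\mu$-PŁ.*
2. *Assumptions 1 and 2 hold with $m=\Delta=M=0$ and $\sigma\le CLrd$.*
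3. *With probability at least $\frac12$, the output $\hat x$ satisfies*
$$\min\{g(\hat x)-g^\star,\ f(\hat x)-\inf f\}\ge\frac{c\,L^2r^2d}{\mu\log N}.$$

### 6.5 Discussion of Results

On the instances of Theorem 5, an algorithm that is told $U$ computes $\nabla g$ from two queries and converges linearly with no floor. The floor is therefore entirely the price of not knowing $U$. For polynomially large parameters and query budgets, it matches (4) up to logarithms.

The two universal distributions suit different regimes. The Gaussian has the smaller floor unless the noise parameters are exponentially large in $d$. The distribution (3) has a floor that does not depend on them at all.

## 7 Discussion and Outlook

For bounded, state-independent smoothing, the existence of a good distribution is enough. The algorithm needs only a bound on its radius.

Some questions remain open. We have not found $\zeta_d^2(0)$ exactly in any fixed dimension, nor the sharp constant when $\log(1/\varepsilon)$ is proportional to $d$. Theorems 4 and 5 leave a logarithmic gap, and the hard functions $g$ in Theorem 5 are only shown to be PŁ, not convex.

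## A Additional Technical Tools

### A.1 On Band-Limited Functions

Let $\mathcal B_a$ be the set of bounded continuous real functions on $\mathbb R^d$ whose distributional Fourier transform is supported in $\{\|\omega\|\le a\}$. We use three known facts.

- **Paley–Wiener–Schwartz.** An entire function bounded by $Ce^{a\|\operatorname{Im}z\|}$ on $\mathbb C^d$ has its Fourier transform supported in this ball.
- **Bernstein–Szegő** (Boas, 1954, §11.4, applied on lines). Every $F\in\mathcal B_a$ is smooth and satisfies $\|\nabla F\|^2+a^2F^2\le a^2\|F\|_\infty^2$. In particular, its directional derivatives lie in $\mathcal B_a$.
- **Ehm et al. (2004).** If $V$ is a probability distribution and $\widehat V$ vanishes outside this ball, then $\zeta^2(V)\ge4j_{d/2-1}^2/a^2$.

The next lemma is an averaged form of a classical lemma of M. Riesz.

**Lemma A.1.** *Let $a<\pi/2$ and $F\in\mathcal B_a$. For any family $(Q_x)$ of probability measures on the unit ball,*
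$$\cos(a)\,\|F\|_\infty\le\sup_x\big|\mathbb E_{u\sim Q_x}F(x-u)\big| .$$

*Proof.* We may assume that $\sup F=\|F\|_\infty>0$. For $A>\|F\|_\infty$, the Bernstein–Szegő inequality shows that $\arccos(F/A)$ is $a$-Lipschitz. So if $F(x)>0$ and $\|u\|\le1$, then
$$F(x-u)\ge A\cos\big(a+\arccos(F(x)/A)\big).$$
Average over $Q_x$, and let $F(x)$ and $A$ tend to $\|F\|_\infty$. ∎

### A.2 On Spherical Averages

Let $\Omega_d(t)=\mathbb E\cos(tw_1)$, with $w$ uniform on the unit sphere of $\mathbb R^d$. Then $\Omega_d(t)$ is a constant multiple of $t^{1-d/2}J_{d/2-1}(t)$, and $\Omega_1=\cos$. The following identities are standard (Watson, 1944):
$$\Omega_d'=-\frac td\,\Omega_{d+2},\qquad\Omega_d''+\frac{d-1}t\Omega_d'+\Omega_d=0,\qquad\Omega_d(t)=\prod_{k\ge1}\Big(1-\frac{t^2}{z_k^2}\Big).$$
Here the $z_k$ are the positive zeros of $J_{d/2-1}$, and $\sum z_k^{-2}=1/(2d)$. Also, $j_\nu$ increases with $\nu$, and $j_\nu/\nu\to1$.

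**Lemma A.2.** *The function $\phi_d(y)=\Omega_d(\min\{\sqrt y,j_{d/2}\})$ is convex and nonincreasing on $[0,\infty)$, and $\phi_d(y)\le\Omega_d(\sqrt y)$.*

*Proof.* The first two derivatives of $y\mapsto\Omega_d(\sqrt y)$ are $-\Omega_{d+2}(\sqrt y)/(2d)$ and $\Omega_{d+4}(\sqrt y)/(4d(d+2))$. So this function is decreasing and convex on $[0,j_{d/2}^2]$. At the right endpoint it has zero slope and a negative value. By the differential equation, $\Omega_d^2+(\Omega_d')^2$ is nonincreasing. Hence $\Omega_d(t)\ge\Omega_d(j_{d/2})$ for $t\ge j_{d/2}$. ∎

### A.3 A Logarithmic Potential

**Lemma A.3.** *Let $\nu$ have density $\frac1\pi\big(1-\sqrt{(1-t^{-2})_+}\big)$ on $\mathbb R$, and let $\Phi(z)=\int\log|z-t|\,d\nu(t)$. Then $\nu$ is a probability measure, and $\Phi(t)=\Phi(1)+\log t$ for $t\ge1$.*

*Proof.* On the upper half-plane let $C(z)=(1-\sqrt{1-z^2})/z-i$, with the principal root. This function is holomorphic, extends continuously to the real line, and equals $1/z+O(|z|^{-2})$ at infinity.

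On the real line, $-\frac1\pi\operatorname{Im}C$ is the density of $\nu$. By the Poisson formula, $C(z)$ and $\int(z-t)^{-1}d\nu(t)$ have the same imaginary part. Both vanish at $i\infty$, so they are equal. The expansion at infinity shows that $\nu$ has mass one.

Finally, for $t\ge1$ we have $\partial_t\Phi(t+i\lambda)=\operatorname{Re}C(t+i\lambda)\to1/t$ as $\lambda\downarrow0$, while $\Phi(t+i\lambda)\downarrow\Phi(t)$. Integrate in $t$. ∎

## B Deferred Proofs

### B.1 Positivity of the Quotient

Fix $a,H,S$ as in (3), with $n=|S|$ and $2n>d+2$. Put
$$\delta=\frac1{\cosh(aH)},\qquad\ell=\frac nH,\qquad\eta=\frac{2n}{H^2}.$$

**Lemma B.1.** *If $\delta\le\eta\le\frac18e^{-2\ell}\cos^2a$, then the density proportional to (3) is $(1,0)$-universal.*

*Proof.* Let $p(\rho)=\prod_{s\in S}((\rho-s)^2+H^2)$. Since $p$ is even, $P(x)=p(\|x\|)$ is a polynomial, and $P\asymp(1+\|x\|)^{2n}$. Let
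$$V(x)=\frac{1-\delta\cos(a\|x\|)}{P(x)} .$$
This function is positive and symmetric, and it has a finite second moment.

We have $|(\log p)'|\le\ell$, $|(\log p)''|\le\eta$ and $(\log p)'(0)=0$. The Hessian of $\log P$ has eigenvalues $(\log p)''(\rho)$ and $(\log p)'(\rho)/\rho$. Therefore
$$\|\nabla\log P\|\le\ell,\qquad\|\nabla^2\log P\|\le\eta. \tag{5}$$

*Step 1: $V$ is band-limited.* The zeros $s\pm iH$ of $p$ are simple, and $1-\delta\cos(a\rho)$ vanishes at each of them. So $(1-\delta\cos(a\rho))/p(\rho)$ is even, entire and bounded by $Ce^{a|\operatorname{Im}\rho|}$. For $z\in\mathbb C^d$, substitute $\rho=(\sum z_j^2)^{1/2}$. Then
$$2(\operatorname{Im}\rho)^2=\Big|\sum z_j^2\Big|-\operatorname{Re}\sum z_j^2\le2\|\operatorname{Im}z\|^2 .$$
By Paley–Wiener–Schwartz, $V\in\mathcal B_a$.

*Step 2: a signed quotient.* Let $U\in\mathcal P_1$. The function $\widehat U$ is smooth, and $\operatorname{Re}\widehat U(\omega)\ge\cos\|\omega\|>0$ for $\|\omega\|<\pi/2$. Take a smooth, real, even cutoff $\chi$ that equals $1$ on $\{\|\omega\|\le a\}$ and has compact support in $\{\|\omega\|<\pi/2\}$.

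Then $\chi/\widehat U$ is the Fourier transform of a real Schwartz function. Let $K$ be the convolution of this function with $V$. We obtain $U*K=V$ and $|K|\le C/P$. Multiplication by a polynomial does not enlarge the support of a Fourier transform, so $F:=PK\in\mathcal B_a$.

*Step 3: $F$ is positive.* Put $R(x,u)=P(x)/P(x-u)$ and $Z(x)=\mathbb E_{u\sim U}R(x,u)$. Let $Q_x$ have density $R(x,\cdot)/Z(x)$ with respect to $U$. By (5), $e^{-\ell}\le Z\le e^\ell$ and $\|\nabla_x\log R\|\le\eta$. The identity $U*K=V$ reads
$$\mathbb E_{u\sim U}\big[R(x,u)F(x-u)\big]=1-\delta\cos(a\|x\|). \tag{6}$$
Divide by $Z(x)$ and apply Lemma A.1. This gives $\|F\|_\infty\le2e^\ell/\cos a$.

Next, differentiate (6) along a unit vector $w$ and divide by $Z(x)$:
$$\big|\mathbb E_{Q_x}\partial_wF(x-u)\big|\le a\delta e^\ell+\eta\|F\|_\infty\le\frac{4\eta e^\ell}{\cos a}.$$
Lemma A.1, applied to $\partial_wF$, yields $\|\nabla F\|\le4\eta e^\ell/\cos^2a\le\frac12e^{-\ell}$ everywhere. Using (6) once more,
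$$F(x)\ge\mathbb E_{Q_x}F(x-u)-\tfrac12e^{-\ell}\ge\big(1-\delta-\tfrac12\big)e^{-\ell}>0 .$$
Thus $K>0$. Dividing $V$ and $K$ by their common integral completes the proof. ∎

### B.2 Exact Universality (Proof of Theorem 1)

**Existence.** Take $a=1$, any symmetric $S$ of size $n$, and $H=n$. Lemma B.1 applies once $n$ is large.

**Lower bound.** Let $\|\omega\|\ge\pi/2$. The uniform distribution on $\pm\pi\omega/(2\|\omega\|^2)$ lies in $\mathcal P_1$ and averages $\cos\langle\omega,x\rangle$ to zero. So it convexifies $\frac12\|x\|^2+A\cos\langle\omega,x\rangle$ for every $A$.

If $V$ does the same, then $\widehat V(\omega)=0$. The bound of Ehm et al. now gives
$$\zeta^2(V)\ge\frac{16}{\pi^2}j_{d/2-1}^2=\Big(\frac4{\pi^2}+o(1)\Big)d^2 .$$

**Upper bound.** We distribute $S$ according to the measure $\nu$ of Lemma A.3. Fix $a\in(0,\pi/2)$ and $\theta\in(0,\frac14)$. Choose $\lambda\in(0,1)$ with $\Phi(1+i\lambda)<\Phi(1)+\theta^2/4$. Let $n$ be the least odd integer with $2n(1-\theta)\ge(1+\theta)d$. For large $d$ we have $d+2<2n\le2d$.

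Let $t_1,\dots,t_n$ be the quantiles of $\nu$ at the levels $(j-\frac12)/n$. They are symmetric and include $0$. They are at least $\pi/n$ apart, because the density of $\nu$ is at most $1/\pi$. Round them toward zero to points $s_j\in\frac\pi n\mathbb Z$. These remain distinct and symmetric. Set
$$\rho_0=2n/a,\qquad S=\{\rho_0s_j\},\qquad H=\lambda\rho_0 .$$
Then $\ell=a/(2\lambda)$, $\eta=a^2/(2\lambda^2n)$ and $\delta=1/\cosh(2\lambda n)$. So Lemma B.1 applies for large $d$.

To estimate the variance, write $p(\rho_0t)=\rho_0^{2n}e^{2n\Phi_n(t)}$, where
$$\Phi_n(t)=\frac1n\sum_j\log|t+i\lambda-s_j| .$$
Rounding changed this sum by at most $\pi/(n\lambda)$. Before rounding, it is a midpoint Riemann sum of a continuous integrable function on $(0,1)$ that is monotone near both endpoints. Hence $\Phi_n(t)\to\Phi(t+i\lambda)$. The convergence is locally uniform, because every $\Phi_n$ is $1/\lambda$-Lipschitz.

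We claim that for large $d$,
$$\Phi_n(1)\le\Phi(1)+\frac{\theta^2}4,\qquad\Phi_n(t)\ge\Phi(1)+(1-\theta)\log t\quad\text{for all }t\ge e^\theta. \tag{7}$$
The first bound follows from the choice of $\lambda$. For the second, choose $T$ with $\nu([-T,T])>1-\theta/2$. For large $n$ and $t\ge T+1$,
$$\Phi_n(t)\ge(1-\theta/2)\log(t-T)+\log\lambda .$$
This proves the bound for $t\ge T'$, where $T'$ does not depend on $n$. On $[e^\theta,T']$ the convergence is uniform, and the limit $\Phi(t+i\lambda)\ge\Phi(1)+\log t$ exceeds the required bound by at least $\theta^2$. This proves (7).

For $v$ drawn from (3), the density of $t=\|v\|/\rho_0$ is proportional to
$$D(t)=t^{d-1}\big(1-\delta\cos(2nt)\big)\,e^{-2n(\Phi_n(t)-\Phi(1))}.$$
By (7) and the Lipschitz bound, for large $d$,
$$\int_1^{1+1/n}D(t)\,dt\ge\frac{e^{-\theta^2d/2-2/\lambda}}{2n},\qquad\int_{e^\theta}^\infty t^2D(t)\,dt\le2\int_{e^\theta}^\infty t^{1-\theta d}dt\le2e^{2\theta-\theta^2d}.$$
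The second integral is negligible compared with the first. Hence $\mathbb E\|v\|^2\le\rho_0^2(e^{2\theta}+o(1))$, and
$$\limsup_{d\to\infty}\frac{\zeta_d^2(0)}{d^2}\le\frac{e^{2\theta}}{a^2}\Big(\frac{1+\theta}{1-\theta}\Big)^2 .$$
Let $\theta\to0$ and $a\to\pi/2$. ∎

### B.3 The Gaussian (Proof of Theorem 2)

**Lower bound.** Apply (2) with $U$ uniform on $\pm w$, for a unit vector $w$. Since $\widehat U(\pi w/2)=0$, every $(1,\varepsilon)$-universal $V$ satisfies
$$|\widehat V(\pi w/2)|\le\varepsilon. \tag{8}$$
For the Gaussian, the left side equals $e^{-\pi^2s^2/8}$.

**Upper bound.** Rescale so that the Gaussian is standard, with density $\varphi$, and $U\in\mathcal P_\tau$ with $\tau=1/s\le\frac14$. We adapt the classical inversion of Gaussian convolution by averaging over imaginary shifts.

Let $\mathcal M(z)=\mathbb E_{u\sim U}e^{\langle z,u\rangle}$ for $z\in\mathbb C^d$, with the bilinear pairing. For real $x$, let $U_x$ have density $e^{\langle x,u\rangle}/\mathcal M(x)$ with respect to $U$. Define
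$$q(x,y)=\frac{\operatorname{Re}\mathcal M(x+iy)}{\mathcal M(x)}=\mathbb E_{u\sim U_x}\cos\langle y,u\rangle .$$
Below, $y\sim\mathcal N(0,I_d)$ and $\eta=\frac12\sin(\tau^2)\ge0.49\tau^2$.

*Step 1: $q$ is rarely small.* The matrix $\Sigma_x=\mathbb E_{U_x}uu^\top$ has trace at most $\tau^2$. Lemma A.2 and Jensen's inequality give $q(x,y)\ge\phi_1(y^\top\Sigma_xy)$. So $q\le2\eta$ implies $y^\top\Sigma_xy\ge(\pi/2-\tau^2)^2$.

For $0<b<\frac12$,
$$\mathbb E\,e^{b\,y^\top\Sigma_xy/\tau^2}=\det(I-2b\Sigma_x/\tau^2)^{-1/2}\le(1-2b)^{-1/2}.$$
Markov's inequality with $b=(1-\tau^2)/2$ yields
$$p_0:=\sup_x\mathbb P\big(q(x,y)\le2\eta\big)\le\frac{e^{\pi/2+\pi^2/8}}\tau\,e^{-\pi^2/(8\tau^2)}\le17s\,e^{-\pi^2s^2/8}. \tag{9}$$

*Step 2: a nonnegative candidate.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$, with $|\chi'|\le2/\eta$. Set
$$\Psi(x,y)=\frac{\chi(q(x,y))}{\mathcal M(x+iy)},\qquad\psi(x)=\mathbb E_y\Psi(x,y),$$
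with $\Psi=0$ where $q\le\eta$. We have $\Psi(x,-y)=\overline{\Psi(x,y)}$ and $\operatorname{Re}\Psi\ge0$. Therefore $\psi$ is real and nonnegative.

On the support of $\Psi$ we have $|\mathcal M(x+iy)|\ge\eta\mathcal M(x)\ge\eta$. It follows that $\Psi$ and its first derivatives are bounded, which justifies the differentiations below.

*Step 3: the candidate nearly works.* Fix $x$ and $u$ with $\|u\|\le\tau$. For $t\in[0,1]$ put
$$J_u(t)=c(t)\,\mathbb E_y\big[e^{i(1-t)\langle y,u\rangle}\Psi(x-tu,y)\big],\qquad c(t)=e^{((1-t)^2-1)\|u\|^2/2}\le1 .$$
The two endpoints satisfy
$$\mathbb E_{u\sim U}\big[e^{\langle x,u\rangle}J_u(1)\big]=\frac{(U*(\psi\varphi))(x)}{\varphi(x)},\qquad\mathbb E_{u\sim U}\big[e^{\langle x,u\rangle}J_u(0)\big]=\mathbb E_y\chi(q)\in[1-p_0,1]. \tag{10}$$

Write $\partial_u^x$ and $\partial_u^y$ for the derivatives along $u$ in the two arguments. Differentiate $J_u$, and apply the Gaussian identity $\mathbb E[\langle y,u\rangle G(y)]=\mathbb E[\partial_uG(y)]$. The terms $\pm(1-t)\|u\|^2\Psi$ cancel, leaving
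$$J_u'(t)=-c(t)\,\mathbb E_y\Big[e^{i(1-t)\langle y,u\rangle}\big((\partial_u^x+i\partial_u^y)\Psi\big)(x-tu,y)\Big].$$
Since $\mathcal M$ is holomorphic,
$$(\partial_u^x+i\partial_u^y)\Psi=\frac{\chi'(q)\,(\partial_u^xq+i\partial_u^yq)}{\mathcal M(x+iy)} .$$
For $u'\sim U_x$, we have
$$\partial_u^xq=\operatorname{Cov}\big(\cos\langle y,u'\rangle,\langle u,u'\rangle\big),\qquad\partial_u^yq=-\mathbb E\big[\langle u,u'\rangle\sin\langle y,u'\rangle\big].$$
Each is at most $\tau^2$ in modulus. Also, $\chi'(q)=0$ unless $\eta\le q\le2\eta$, and $\mathcal M(x-tu)\ge e^{-\tau^2}\mathcal M(x)$. Hence
$$|J_u'(t)|\le\frac{4\tau^2e^{\tau^2}p_0}{\eta^2\mathcal M(x)} .$$
Multiply by $e^{\langle x,u\rangle}$, and integrate over $t\in[0,1]$ and $u\sim U$. With (9) and (10), this gives for every $x$
$$\Big|\frac{(U*(\psi\varphi))(x)}{\varphi(x)}-1\Big|\le\Big(1+\frac{4\tau^2e^{\tau^2}}{\eta^2}\Big)p_0\le18s^2p_0\le\varepsilon_0:=306\,s^3e^{-\pi^2s^2/8}.$$
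In particular, $|\int\psi\varphi-1|\le\varepsilon_0<10^{-3}$. So $K=\psi\varphi/\int\psi\varphi$ satisfies (2) with $\varepsilon=3\varepsilon_0$. ∎

### B.4 The Optimal Variance (Proof of Theorem 3)

Theorem 1 gives $\zeta_d^2(\varepsilon)=O(d^2)$. Theorem 2 gives $\zeta_d^2(\varepsilon)=O(d\log(1/\varepsilon))$, with constant $8/\pi^2+o(1)$ as $\varepsilon\to0$.

For the lower bound, let $V$ be $(1,\varepsilon)$-universal. Put $y=\pi^2\zeta^2(V)/4$ and $j=j_{d/2-1}$. Average (8) over $w$, and apply Lemma A.2 and Jensen's inequality:
$$\varepsilon\ge\mathbb E\,\Omega_d(\pi\|v\|/2)\ge\phi_d(y).$$
If $y<j^2$, the product formula and the inequality $-\log(1-z)\le z/(1-z)$ give
$$\log\frac1\varepsilon\le\frac y{2d\,(1-y/j^2)} .$$
So in both cases, $y<j^2$ and $y\ge j^2$,
$$\zeta^2(V)\ge\frac4{\pi^2}\Big(\frac1{2d\log(1/\varepsilon)}+\frac1{j^2}\Big)^{-1}.$$
Since $j\asymp d$, both claims follow. ∎

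### B.5 Convergence for PŁ Functions (Proof of Theorem 4)

Let $W=U*K$ satisfy (2). Since $U$ has mean zero, $\mathbb E_{k\sim K}\|k\|^2\le\zeta^2(W)\le2\zeta^2$. Fix $x$, and write $G=\|\nabla g(x)\|$ and $D=\sqrt\Delta+3L\zeta$.

By Assumption 2 and the smoothness of $g$,
$$\|\nabla f_U(x-k)-\nabla g(x)\|\le\sqrt m\,G+\sqrt\Delta+2L\|k\| .$$
The right side has $L^2(K)$ norm at most $\sqrt m\,G+D$. Therefore
$$\|\nabla f_W(x)-\nabla g(x)\|\le\sqrt m\,G+D,\qquad\mathbb E_k\|\nabla f_U(x-k)\|^2\le(2G+D)^2 .$$
Assumption 1 and $V\le2W$ now give
$$Y^2:=\mathbb E_{v,\xi}\|\nabla f(x-v,\xi)\|^2\le2\sigma^2+2(M+1)(2G+D)^2 .$$
By (2) and the bound on $\varepsilon$,
$$\|\nabla f_V(x)-\nabla f_W(x)\|\le\varepsilon Y\le2\varepsilon\sigma+\tfrac\beta4(2G+D).$$
Put $b=2D+2\varepsilon\sigma$. Then $\|\nabla f_V(x)-\nabla g(x)\|\le(1-\beta/2)G+b$. Consequently,
$$\langle\nabla g(x),\nabla f_V(x)\rangle\ge\frac\beta4G^2-\frac{b^2}\beta,\qquad Y^2\le2\sigma^2+(M+1)(16G^2+b^2).$$
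Let $x^+$ be the result of one step of (1) from $x$. Smoothness and the stepsize bound yield
$$\mathbb Eg(x^+)\le g(x)-\gamma\langle\nabla g(x),\nabla f_V(x)\rangle+\frac{\gamma^2L}2Y^2\le g(x)-\frac{\gamma\beta}8G^2+\frac{2\gamma b^2}\beta+\gamma^2L\sigma^2 .$$
Insert $G^2\ge2\mu(g(x)-g^\star)$, unroll the recursion, and use $b^2\le44(\Delta+L^2\zeta^2+\varepsilon^2\sigma^2)$. ∎

### B.6 The Oracle Lower Bound (Proof of Theorem 5)

We work with $r=1$ and rescale at the end. Put
$$\alpha=\frac{918\mu}L,\qquad\theta=\sqrt{\frac{2\log(4(N+1))}d},\qquad\rho=\frac1{8\theta}.$$
If $C$ is large enough, then $\alpha\le\frac1{20}$ and $\rho\ge1$.

**Construction.** For a unit vector $w$, write $x=tw+z$ with $z\perp w$. Define
$$B(x)=\frac12\Big(t+\rho-\frac{\|z\|^2}{t+\rho}\Big)^2\quad\text{if }\|z\|<t+\rho,$$
and $B(x)=0$ otherwise. Its gradient vanishes on the boundary of this cone. Inside the cone, each of the $tt$, $tz$ and $zz$ blocks of its Hessian has norm at most $4$. So $g_0=\frac12\|x\|^2-(1-\alpha)B$ is $9$-smooth.

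Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Let
$$h(x)=(1-\alpha)\sum_{j\in\mathbb Z}(-1)^j\chi(t-2j)B(x-2jw),\qquad f=g_0+h .$$
Let $U$ be uniform on $\pm w$. Since $h(x+2w)=-h(x)$, we have $h_U=0$. Thus $g:=f_U=(g_0)_U$ is $9$-smooth, and Assumption 2 holds with $m=\Delta=0$.

The summands of $h$ have disjoint supports, all contained in $\{\|z\|\le2\rho\}$, and $\|\nabla h\|=O(\rho^2)$. Hence Assumption 1 holds with $M=0$ and $\sigma=O(\rho^2)=O(d)$.

**The PŁ condition.** Inside the cone, $\nabla_zB=-2\big(1-\|z\|^2/(t+\rho)^2\big)z$. So $\nabla_zg(x)$ is $z$ times a scalar that is at least $1$. It follows that $\|\nabla g(x)\|\ge\|z\|$ and $g(x)\ge g(tw)$. Smoothness then gives $\|\nabla g(tw)\|\le10\|\nabla g(x)\|$.

On the axis,
$$g_0(tw)=\tfrac12t^2-\tfrac{1-\alpha}2(t+\rho)_+^2$$
is $\alpha$-strongly convex in $t$, and so is $g(tw)$. Therefore
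$$g(x)-g^\star\le\frac92\|z\|^2+\frac1{2\alpha}\|\nabla g(tw)\|^2\le\frac{51}\alpha\|\nabla g(x)\|^2 .$$
So $g$ is $\frac\alpha{102}$-PŁ. Evaluating on the axis at $t=(1-\alpha)\rho/\alpha$ gives
$$\inf f\le g^\star\le-\frac{(1-\alpha)\rho^2}{2\alpha}+\frac\alpha2. \tag{11}$$

**The region that hides $w$.** Let $\mathcal Z_w=\{x:|t|\le\theta\|x\|\}$, and take $x\in\mathcal Z_w$. Suppose that one of $h(x)$, $B(x)$, $B(x\pm w)$ is nonzero. Then $\|z\|\le|t|+2\rho$, so $\|x\|\le2\theta\|x\|+2\rho$. This gives $\|x\|\le4\rho$ and $|t|\le\frac12$. Consequently $h(x)=(1-\alpha)B(x)$ and $B(x\pm w)\le4\rho^2$.

In all cases, therefore,
$$f(x)=\tfrac12\|x\|^2,\qquad g(x)\ge\tfrac12-4\rho^2\qquad\text{on }\mathcal Z_w .$$
The set $\mathcal Z_w$ is the closure of its interior, so also $\nabla f(x)=x$ there. By (11), both optimality gaps are at least $\rho^2/(4\alpha)$ on $\mathcal Z_w$.

**Conclusion.** Fix the random seed of the algorithm and run it on $\frac12\|x\|^2$. This produces $N$ queries and an output, none of which depend on $w$.

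For uniform $w$, a fixed point lies outside $\mathcal Z_w$ with probability at most $2e^{-d\theta^2/2}=1/(2(N+1))$ (Ball, 1997, Lemma 2.2). So with probability at least $\frac12$, all $N+1$ points lie in $\mathcal Z_w$. On this event, the run on $f$ is identical to the run on $\frac12\|x\|^2$. Averaging over seeds gives one $w$ for which the event has probability at least $\frac12$.

Finally, replace $f(x)$ by $\frac{Lr^2}9f(x/r)$, and rescale $U$ and the queries accordingly. Then $g$ is $L$-smooth and $\mu$-PŁ, and $\sigma=O(Lrd)$. Both gaps are at least
$$\frac{Lr^2\rho^2}{36\alpha}\ge\frac{c\,L^2r^2d}{\mu\log N}.\qquad∎$$

## C Investigating Examples

**Compact spectrum is not enough.** Let $U$ put mass $\frac23$ at the origin and spread the rest uniformly over the unit ball. Then $|\widehat U|\ge\frac13$. If $V=U*K$ is band-limited, then so is $K$, and $K$ has an analytic density. A zero of the density of $V$ would force $K$ to vanish on a ball, and hence everywhere. So band-limited densities with zeros, such as Bohman's minimizer, are not universal.

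**Gaussian $U$ can be included.** If $V$ satisfies (2), then $V*\mathcal N(0,r^2I_d)$ satisfies it for every $U*\mathcal N(0,\Sigma)$ with $U\in\mathcal P_r$ and $\Sigma\preceq r^2I_d$. The proof of Theorem 4 uses only (2) and the zero mean, so it covers these distributions too. The extra variance is $r^2d$.

**A variance bound cannot replace the support bound.** For $y\ge1$, let $U_y$ put mass $1/(2y^2)$ on each of $\pm ye_1$ and the rest at $0$. It has variance one. Suppose that $\zeta^2(V)=\zeta^2<\infty$ and $U_y*K\le2V$. Markov's inequality gives $K(\|k\|\le2\zeta)\ge\frac12$. So $V$ gives mass at least $1/(8y^2)$ to the ball of radius $2\zeta$ about $ye_1$. If this held for every $y$, summing over infinitely many disjoint balls would give $\zeta^2=\infty$.

**State-dependent smoothing cannot be left unknown.** Take two disjoint cubic lattices, translates of each other, with cells of diameter at most $r$. Take any two points $c_1,c_2$. Using disjoint bumps, build a smooth $f$ with $\nabla f(z)=z-c_i$ at every point $z$ of lattice $i$.

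Define $U_i(x)$ by letting $x-u$ be an unbiased random rounding of $x$ to the corners of its cell in lattice $i$. Then $U_i(x)\in\mathcal P_r$, and $\mathbb E\nabla f(x-u)=x-c_i$. So the same $f$ satisfies both assumptions with $m=\Delta=M=0$ and $\sigma=r$, for each of the functions $g_i=\frac12\|x-c_i\|^2$. Since $c_1$ and $c_2$ can be arbitrarily far apart, no algorithm that is ignorant of the smoothing has a finite worst-case floor.
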